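# Nearly Orthogonal Time Profiles and the Computational Limits of Intensity Estimation on Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of nodes with a fluctuating interaction rate is easy to find when the time profile of the fluctuation is known, and the profile is easy to estimate when the group is known. We study the cost of knowing neither. We consider low-rank Poisson networks with $N$ nodes and about $d$ events per node, whose time profiles lie in an arbitrary function class. We show that efficient inference is governed by one geometric quantity: the largest norm at which the class contains many profiles with pairwise inner products below $1/d$.

For every convex class, a two-stage spectral method estimates the intensity to this accuracy, without eigengap or incoherence assumptions, and low-degree polynomial estimators cannot do better. These bounds agree up to logarithmic factors. For detection by low-degree polynomials, the same quantity gives the exact boundary, including the constant.

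Over Besov classes of smoothness $s$ with $p\ge2$, the minimax risk is $d^{-1}+(Nd)^{-2s/(2s+1)}$ and the efficient risk is $d^{-4s/(4s+1)}$, both up to logarithms. Efficient estimation therefore proceeds at Ingster's testing rate. An explicit wavelet method attains this rate adaptively. Under the noisy XOR hypothesis, no polynomial-time method improves the exponent.

## 1 Introduction

Messages, journeys and computer connections are recorded as events $(u,v,t)$. Such data are often explained by a few latent groups whose affinities vary over time. Finding the groups requires pooling events across time, but pooling can cancel the fluctuations that distinguish them.

Romero, De Bie, Heard and Modell [1] address this tension with ANIE. Their method expands the network in wavelets, estimates a common node subspace, and thresholds the projected coefficients. Their theory treats a fixed number of basis functions and does not bound the error of the final intensity estimate. The question behind their work thus remains open: how accurately can a practical method recover a network that changes on unknown time scales?

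Counting parameters suggests an answer. Each node has $d$ events, so the subspace should cost $1/d$. The time profiles are shared by all nodes, so they should cost the usual nonparametric rate for $Nd$ observations. This answer is correct when computation is unlimited. For efficient methods we find a different one.

| Time profiles | Minimax risk | Efficient risk |
|---|---|---|
| Lipschitz | $d^{-1}$ | $d^{-4/5}$ |
| Bounded variation | $d^{-1}$ | $d^{-3/4}$ |
| Besov $(s,p)$ | $d^{-1}+(Nd)^{-2s/(2s+1)}$ | $d^{-4s'/(4s'+1)}$ |

Here $d\le N$, logarithms are omitted, and $s'=s+\frac14-\frac1{2\min(p,2)}$. The last column is attained in polynomial time and is optimal against polynomials of polylogarithmic degree.

These rates are instances of a general principle. The relevant feature of a function class is the number of profiles of norm $\varepsilon$ that it can hold with pairwise inner products at most $1/d$. If this number is small, a short list of test functions exposes every group whose fluctuation is somewhat larger than $\varepsilon$. If it is large, a group can hide from all low-degree polynomials.

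**Contributions.** Section 3 defines the *decorrelation radius* $\varepsilon_k$ of a function class. Section 4 proves that it characterizes estimation for every convex class (Theorems 4.2 and 4.3), and that it is the exact degree-$k$ detection boundary for every class (Theorem 4.4). Section 5 gives the adaptive Besov rates and the reduction from noisy XOR. The proofs are in the appendix.

## 2 Related Work

**Intensity estimation in dynamic networks.** Modell et al. [2] analyze projected histograms under Lipschitz and eigengap conditions. Zhang and Wang [3] merge time bins adaptively. Pensky [4] obtains adaptive minimax rates for dynamic block models with an estimator that searches over clusterings. These papers do not identify the best efficient rate.

**Multilayer networks.** The closest earlier results concern a given number of unrelated layers. Lei and Lin [5] analyze a debiased sum of squared layers. Lei, Zhang and Zhu [6] give low-degree evidence that efficient methods gain only the square root of the number of layers. Agterberg [7] obtains corresponding limits for well-conditioned common subspaces under sub-Gaussian noise. In our terms, their hard instances come from one class, the sign patterns on a fixed grid. We use that construction for the Besov lower bound when $p\ge2$. Luo and Gao [8] prove low-degree lower bounds for static graphons.

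**Geometric criteria for hardness.** Overlaps between independent draws from a prior control low-degree likelihood ratios and the Franz–Parisi criterion [9–11]. Nearly orthogonal families also underlie statistical query dimension [12]. The main new step here is an algorithmic converse: if a class supports no prior with small overlaps, then one spectral algorithm estimates every low-rank network built from it.

**Nonparametric testing and tools.** The exponents in the last column of the table are the signal detection exponents of Ingster [13] and Lepski and Spokoiny [14]. Our proofs adapt the cumulant method of Schramm and Wein [15], cycle counting [16, 17], the perceptron argument [18], and the determinant potential used for linear bandits [19]. We also use Minsker's matrix mean estimator [20] and wavelet thresholding [21].

## 3 Structural Change with an Unknown Time Profile

### 3.1 A Low-Rank Poisson Model over a Function Class

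For $(u,v)\in[N]^2$, we observe independent Poisson processes $\mathbb Y_{uv}$ on $[0,1]$ with intensities $0\le\Lambda_{uv}(t)\le\rho$. Put $d=N\rho$. Throughout, $d$ is known, $2\le d\le N$ and $N\ge16$.

We work with $A=\Lambda/d$ and the norm $\|A\|^2=\int_0^1\|A(t)\|_F^2\,dt$. Thus $\|A\|\le1$, and $\|\hat A-A\|^2$ is the integrated squared error of [1] divided by $\rho^2$. Write $A(\phi)=\int\phi A\,dt$ and $\mathbb Y(\phi)=\int\phi\,d\mathbb Y$.

A *profile class* is a set
$$\mathcal F\subset\Big\{f:\int_0^1f=0,\ \|f\|_\infty\le1\Big\}$$
that is closed under multiplication by scalars in $[-1,1]$. It may depend on $N$. To exclude a trivial case, we assume that it contains a function of $L^2$ norm $d^{-1/2}$.

**Definition 3.1 (Model).** The set $\mathcal M_D(\mathcal F)$ consists of the functions $A(t)=US(t)U^\top$ such that:

1. all entries lie in $[0,1/N]$, and $U\in\mathbb R^{N\times D}$ has orthonormal columns;
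2. for all unit vectors $a,b$, the function $a^\top A(\cdot)b$ minus its time average belongs to $\mathcal F$.

This is the COSIP model of [1] with a constraint on its time dependence. For convex $\mathcal F$, condition 2 holds whenever the centred entries of $S$ lie in $\mathcal F/D$. The upper bound $D$ on the rank is known, and $C_D$ denotes constants depending only on $D$.

A statistic has *degree at most $k$* if it has the form
$$g=\sum_{j=0}^k\ \sum_{e_1,\dots,e_j\text{ distinct events}}h_j(e_1,\dots,e_j),$$
with symmetric square-integrable kernels $h_j$ taking values in a Hilbert space. This includes polynomials of degree $k$ in bin counts or wavelet coefficients, at any resolution. Failure of all polynomials of degree much larger than $\log N$ is commonly taken as evidence of computational hardness [9, 15].

### 3.2 The Decorrelation Radius

**Definition 3.2.** For even $k\ge2$, the *decorrelation radius* $\varepsilon_k=\varepsilon_k(\mathcal F,d)$ is the supremum of those $\varepsilon$ for which some finitely supported distribution on $\{f\in\mathcal F:\|f\|=\varepsilon\}$ satisfies
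$$\mathbb E\langle f,f'\rangle^k\le d^{-k},$$
where $f,f'$ are independent draws.

The radius is nonincreasing in $k$, and $1/d\le\varepsilon_k^2\le1$. It has a packing interpretation. Let $\varepsilon^{\rm pack}_K$ be the supremum of those $\varepsilon$ for which there are $f_1,\dots,f_K\in\mathcal F$ of norm $\varepsilon$, repetitions allowed, with $|\langle f_i,f_j\rangle|\le1/d$ for all $i\ne j$.

**Proposition 3.1.** For every $K\ge2$,
$$\tfrac12\big(\varepsilon^{\rm pack}_{\lceil d^k\rceil}\big)^2\le\varepsilon_k^2\le K^{2/k}\big(\varepsilon^{\rm pack}_K\big)^2 .$$

## 4 PINE: Probe-Based Intensity Estimation on Networks

### 4.1 Probes

A *probe of order $k$* is a finite list $\Phi=(\phi_i)$ in $L^2[0,1]$ with $\sum_{i,j}\langle\phi_i,\phi_j\rangle^k\le1$. It defines the seminorm
$$\|f\|_\Phi=\Big(\sum_i\langle f,\phi_i\rangle^k\Big)^{1/k}.$$
The tensor $\sum_i\phi_i^{\otimes k}$ has norm at most one, so $\|f\|_\Phi\le\|f\|$. Above the decorrelation radius, a single probe sees the whole class.

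**Lemma 4.1 (Existence of a probe).** Let $\beta\ge1$ and $\varepsilon^2>\beta\varepsilon_k^2$. There is a probe $\Phi$ of order $k$, consisting of at most $2d^k$ multiples of elements of $\mathcal F$, such that every $f\in\mathcal F$ with $\|f\|\ge\varepsilon$ satisfies
$$\|f\|_\Phi^2\ge4^{-2/k}\frac\beta d\qquad\text{and}\qquad\max_i\frac{|\langle f,\phi_i\rangle|}{\|\phi_i\|}\ge\frac\beta{2d}.$$

### 4.2 First stage: Subspace Estimation by Deflation

Splitting the events at random gives independent unbiased observations $X_1,X_2,\dots$ of $A$. Let $\Pi$ project onto the complement of the subspace found so far, and put $Z_l=\Pi X_l$. The basic statistic is
$$\hat G_\Phi=\sum_i Z_1(\phi_i)Z_2(\phi_i)^\top\cdots Z_{k-1}(\phi_i)Z_k(\phi_i)^\top. \tag{1}$$
For $k=2$ and a rescaled orthonormal basis, this is a debiased version of the Gram matrix behind ANIE. Algorithm 1 in Appendix A repeatedly adds to the subspace a leading eigenvector of a robust average of copies of (1).

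**Theorem 4.1 (Residual bound).** Let $A$ satisfy condition 1 of Definition 3.1, and let $\mathcal P$ be any finite family of probes of order $k$. Algorithm 1 returns a projector $\hat P$ of rank at most $r=\lceil16D^2\log(1+d)\rceil$. With probability at least $1-N^{-3}$,
$$\|a^\top(I-\hat P)Ab\|_\Phi\le\zeta\quad\text{for all unit vectors }a,b\text{ and all }\Phi\in\mathcal P,$$
where $\zeta^2\le C_Dk^3\log(d)\log(Nk|\mathcal P|)/d$.

We run the algorithm on the network and on its transpose. Let $\hat V$ be an orthonormal basis of the sum of the two subspaces, and put $P=\hat V\hat V^\top$.

### 4.3 Second stage: Fitting the Affinities

It remains to estimate the at most $4r^2$ entries of $\hat V^\top A\hat V$. For each entry, we use fresh events to estimate its mean and its inner products with the probe functions. We then choose any profile in $\mathcal F$ that agrees with these estimates within their error bounds.

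**Theorem 4.2 (Estimation over an arbitrary class).** For every profile class $\mathcal F$ and every even $k\le N$, there is a family of two probes, with at most $2d^k+1$ functions in total, for which the following hold uniformly over $A\in\mathcal M_D(\mathcal F)$.

1. The first stage satisfies $\mathbb E\|A-PAP\|^2\le C_Dk^3(\log N)^2\,\varepsilon_k^2$.
2. If $\mathcal F$ is convex, the final estimate satisfies
$$\mathbb E\|\hat A-A\|^2\le C_Dk^3(\log N)^4\,\varepsilon_k^2 .$$

### 4.4 Computational Efficiency and Optimality

The probes do not depend on the data. Given them, the method uses $N^{O(1)}d^k$ arithmetic operations and function evaluations in expectation. It also solves at most $4r^2$ linear feasibility problems over $\mathcal F$. For a general class, the probes and the feasibility solver are inputs to the method. In Section 5 the probes are explicit and no solver is needed.

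**Theorem 4.3 (Matching lower bound).** Let $D\ge2$. For every profile class and every even $k$, every estimator $\hat A$ of degree at most $k$ satisfies
$$\sup_{A\in\mathcal M_D(\mathcal F)}\mathbb E\|\hat A-A\|^2\ge\frac{\varepsilon_k^2}{2048\,k}.$$

For polylogarithmic $k$, the two bounds agree up to polylogarithmic factors. With Proposition 3.1, they give a dichotomy for convex classes. Count the largest family of profiles of norm $\varepsilon$ with pairwise inner products at most $1/d$ in absolute value.

- If it has $N^{O(1)}$ members, then for every $\eta>0$ a constant order $k$ gives risk $O(N^\eta\varepsilon^2)$.
- If it has at least $d^k$ members, then every estimator of degree $k$ has worst-case risk $\Omega(\varepsilon^2/k)$.

For detection there is no loss at all. Let $\mathbb P_0$ be the law of the network with $\Lambda\equiv\rho/2$. Let $\mathbb P_f$ be its law when
$$\Lambda_{uv}(t)=\tfrac\rho2\big(1+x_ux_vf(t)\big),\qquad x\text{ uniform on }\{\pm1\}^N .$$
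The time-aggregated graph has the same distribution in both cases. A sequence of real statistics $g$ *detects changes of size $\varepsilon$* if
$$\inf_{f\in\mathcal F,\ \|f\|\ge\varepsilon}\ \frac{|\mathbb E_fg-\mathbb E_0g|}{\sqrt{\operatorname{Var}_fg+\operatorname{Var}_0g}}\longrightarrow\infty .$$
By Chebyshev's inequality, such statistics give tests with vanishing errors.

**Theorem 4.4 (Exact detection boundary).** Let $k\to\infty$ through even integers with $k=o(\sqrt N)$, and fix $\eta\in(0,1)$. For every sequence of profile classes:

1. some statistic of degree $k$ detects changes of size $(1+\eta)\varepsilon_k$;
2. no statistic of degree at most $k$ detects changes of size $(1-\eta)\varepsilon_k$.

The theorem allows bounded $d$. If $\mathcal F$ consists of multiples of one function, then $\varepsilon_k^2=1/d$, which is the Kesten–Stigum threshold of the labelled block model [22].

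## 5 Case Study: Adaptive Estimation over Besov Classes

Let $\{1\}\cup\{\psi_{jb}:j\ge0,\ 0\le b<2^j\}$ be a periodized Daubechies basis, with Haar allowed. It satisfies $\sum_b|\psi_{jb}|\le C_\psi2^{j/2}$. Write $\theta_j$ for the vector of level-$j$ coefficients of $f$, and define
$$\mathcal B^s_p=\Big\{f:\int f=0,\ \|f\|_\infty\le1,\ \|\theta_j\|_p\le C_02^{-j(s+1/2-1/p)}\text{ for all }j\Big\}.$$
We assume $1\le p\le\infty$ and $s>0$, with $s\ge1/p$ when $p<2$. Put
$$\bar p=\min(p,2),\qquad s'=s+\frac14-\frac1{2\bar p},\qquad\alpha=\frac{4s'}{4s'+1}.$$
Constants may now depend on $s,p,C_0,D$ and the basis.

The adaptive method uses $k=2$ and the levels $j<J=\lceil2\log_2d\rceil$. Its probes are the constant function, each single wavelet, and each rescaled level $(2^{-j/4}\psi_{jb})_b$. Single wavelets expose groups with an isolated burst, while whole levels expose groups with many weak fluctuations. The second stage is hard thresholding.

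**Theorem 5.1 (Besov rates).** Let $D\ge2$, and let $d$ exceed a sufficiently large constant. The following hold over $\mathcal M_D(\mathcal B^s_p)$.

1. The minimax risk $R^*$ satisfies
$$\frac1d+(Nd)^{-\frac{2s}{2s+1}}\ \lesssim\ R^*\ \lesssim\ \frac{\log d}d+(Nd)^{-\frac{2s}{2s+1}} .$$
2. The adaptive method runs in polynomial time, does not use $s$, $p$ or $C_0$, and has risk $O\big((\log^2N/d)^{\alpha}\big)$.
3. For every even $k$, every estimator of degree at most $k$ has worst-case risk $\Omega(k^{-2}d^{-\alpha})$.
4. If $p\ge2$, then $\varepsilon_k^2\asymp d^{-1}+(d\sqrt k)^{-\alpha}$, uniformly over even $k$.

Since $d\le N$ and $\alpha<\min\{1,4s/(2s+1)\}$, the gap between parts 1 and 3 is a power of $d$ at every smoothness.

For $p\ge2$, we can extend the lower bound to all polynomial-time estimators under the following assumption, stated in [23, Believed Hardness 2.1].

**Noisy XOR hypothesis.** Fix $q\ge3$, $\mu\in[q/2,q]$ and $\vartheta$ with $\mu-2\vartheta<q/2$. One observes $n^\mu$ independent pairs $(I,y)$, where $I$ is a uniform $q$-subset of $[n]$ and $y\in\{\pm1\}$. No polynomial-time algorithm distinguishes, with vanishing error, between $\mathbb E[y\mid I]=0$ and $\mathbb E[y\mid I]=n^{-\vartheta}\prod_{i\in I}x_i$ for a hidden $x\in\{\pm1\}^n$.

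**Theorem 5.2 (Hardness for all efficient estimators).** Assume the noisy XOR hypothesis. Let $p\ge2$, $D\ge3$, $\eta>0$, and $d=N^\gamma$ with $0<\gamma\le1$. No randomized estimator that can be computed and evaluated in polynomial time has risk $O(d^{-4s/(4s+1)-\eta})$ over $\mathcal M_D(\mathcal B_p^s)$.

## 6 Discussion and Conclusion

These results locate the tradeoff between resolution and stability in the subspace stage. Once the groups are known, all $Nd$ events help to estimate their affinities. Before they are known, efficient methods see a Besov fluctuation only if it is roughly large enough to be detected from the $d$ events of one node. This is why a testing exponent appears in an estimation problem.

Several limitations remain. For general classes, and for the sharp exponent when $p<2$, our lower bounds cover polynomials rather than all algorithms. The estimator of Theorem 4.2 is not itself a polynomial, whereas both halves of Theorem 4.4 concern the same class of statistics. The estimation bounds differ by powers of $k$ and $\log N$. Finally, constructing the probe for an arbitrary class may be expensive, although it is done once and without data.

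# Appendix

## A Full algorithm

Set
$$Q=r+\Big\lceil\frac k2\log_2d\Big\rceil,\qquad L=\big\lceil350D^2\log(2N^4Q|\mathcal P|)\big\rceil,\qquad m=2kLQ,\qquad\zeta^2=\frac{km}d .$$
Assign each event independently to one of two halves. In the same way, split the first half into $kLQ$ parts. The parts are independent Poisson networks with intensity $\Lambda/m$. Multiplying each by $m/d$ gives the observations $X_l$.

Let $\chi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, applied to symmetric matrices through their eigenvalues.

**Algorithm 1 (First stage).** Start with $\Pi=I$ and $\lambda=1$. While $\lambda\ge\zeta^k$, perform the following round.

1. Take $kL$ unused parts. For each $\Phi\in\mathcal P$, use them to form $L$ independent copies $H_1,\dots,H_L$ of $(\hat G_\Phi+\hat G_\Phi^\top)/2$. Compute
$$\tilde G_\Phi=\frac1{L\theta}\sum_{l=1}^L\chi(\theta H_l),\qquad\theta=\frac1{8eD\lambda}.$$
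2. If some $\tilde G_\Phi$ has an eigenvalue at least $\lambda/(4D)$, take a corresponding unit eigenvector $v$ and replace $\Pi$ by $\Pi-vv^\top$. Stop instead if $r$ vectors have already been added.
3. If there is no such eigenvalue, halve $\lambda$.

Return $\hat P=I-\Pi$.

Since $\chi(0)=0$, the vector $v$ lies in the range of $\Pi$, so $\Pi$ remains a projector. Since $\zeta^2>1/d$, there are at most $Q$ rounds.

**Second stage.** Let $n$ be the total number of probe functions, which include the constant $1$. Let $L'$ be the smallest odd integer at least $8\log(N^5n)$, and put $\nu^2=8L'/(Nd)$. Split the second half into $L'$ parts.

For columns $v,v'$ of $\hat V$ and a probe function $\phi$, let $z(\phi)$ be the median over these parts of $(2L'/d)\,v^\top\mathbb Y^{\rm part}(\phi)v'$. Estimate $g=v^\top Av'$ by $z(1)+\hat f$, where $\hat f$ is chosen as follows.

- *General class.* Choose $\hat f\in\mathcal F$ with $|\langle\hat f,\phi\rangle-z(\phi)|\le\nu\|\phi\|$ for all nonconstant probe functions. If there is none, take $\hat f=0$.
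- *Wavelets.* Take $\hat f=\sum_{j<J}\sum_b z(\psi_{jb})\mathbf 1\{|z(\psi_{jb})|>2\nu\}\psi_{jb}$.

Collect these estimates into a matrix function $\hat S$. Return $\hat V\hat S\hat V^\top$ with its entries clipped to $[0,1/N]$. Clipping cannot increase the loss, and it bounds the loss by one.

## B Proofs of Proposition 3.1 and Lemma 4.1

**Proposition 3.1.** The uniform distribution on a packing of size $\lceil d^k\rceil$ has $\mathbb E\langle f,f'\rangle^k\le2d^{-k}$. Dividing the profiles by $\sqrt2$ gives the first inequality.

For the second, draw $K$ profiles independently from a distribution admissible in Definition 3.2. By Markov's inequality, the probability that some pair has $|\langle f_i,f_j\rangle|>K^{2/k}/d$ is at most $\binom K2K^{-2}<1$. Take a realization with no such pair and divide its profiles by $K^{1/k}$. ∎

**Lemma 4.1.** By scaling, it suffices to treat profiles of norm exactly $\varepsilon$. If there are none, take the empty probe. Otherwise $\varepsilon\le1$. Put $\gamma=(\beta/d)^{k/2}$.

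For any $f_1,\dots,f_n\in\mathcal F$ of norm $\varepsilon$, the tensor $T_n=\sum_{i\le n}f_i^{\otimes k}$ has norm $t_n>n\gamma$. Otherwise, the uniform distribution on the $f_i/\sqrt\beta$ would be admissible at a radius exceeding $\varepsilon_k$.

Start with any $f_1$ of norm $\varepsilon$. As long as some $f\in\mathcal F$ of norm $\varepsilon$ has $\langle T_n,f^{\otimes k}\rangle<\gamma t_n/4$, append it to the list. Each step gives
$$t_{n+1}^2\le t_n^2+\gamma t_n/2+1 .$$
The sequence $t_n$ is increasing because $k$ is even. Summing therefore gives
$$t_n^2\le n\gamma t_n/2+n\le t_n^2/2+n .$$
Hence $n^2\gamma^2\le2n$, and the process stops with $n\le2d^k$.

Set $\phi_i=f_i/t_n^{1/k}$. This is a probe, and the stopping rule gives $\|f\|_\Phi^k\ge\gamma/4$. It also gives $\max_i\langle f,f_i\rangle^k\ge\gamma t_n/(4n)\ge\gamma^2/4$. Since $\|f_i\|\le1$, both claims follow. ∎

## C Proof of Theorem 4.1

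Condition on the earlier rounds, so that $\Pi$ and $\lambda$ are fixed. For a probe $\Phi$, define
$$R_i=\Pi A(\phi_i),\qquad a_i=\|R_i\|_{\rm op},\qquad\tau_\Phi^k=\sum_ia_i^k,\qquad G_\Phi=\mathbb E\hat G_\Phi=\sum_i(R_iR_i^\top)^{k/2}.$$
The matrix $G_\Phi$ is positive semidefinite, and its range lies in that of $\Pi U$. Hence
$$\tau_\Phi^k\le\operatorname{tr}G_\Phi\le D\|G_\Phi\|_{\rm op}. \tag{2}$$
Put $b_i=\|A(\phi_i)\|_{\rm op}$. Bounding $b_i$ by the Frobenius norm and using the triangle inequality in $\ell^{k/2}$ gives
$$\Big(\sum_ib_i^k\Big)^{2/k}\le\sum_{u,v}\|A_{uv}\|_\Phi^2\le\|A\|^2\le1. \tag{3}$$

**Lemma C.1.** Let $\sigma^2=m/d$ and $H=(\hat G_\Phi+\hat G_\Phi^\top)/2$. Then $\|\mathbb EH^2\|_{\rm op}\le(\tau_\Phi^2+\sigma^2)^k$.

*Proof.* The matrices $\hat G_\Phi$ and $\hat G_\Phi^\top$ have the same law. It therefore suffices to bound $\mathbb E\|\hat G_\Phi w\|^2$ for unit vectors $w$.

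Regard $Z_l$ as a random element of the Euclidean space $\mathbb R^{N\times N}\otimes\operatorname{span}\Phi$. By the Poisson variance formula, its covariance is at most $(m\rho/d^2)I=(\sigma^2/N)I$. The vector $\hat G_\Phi w$ is linear in each $Z_l$. Replacing the $Z_l$ one at a time by Gaussian elements with the same mean and covariance $(\sigma^2/N)I$ can thus only increase its second moment.

For such a Gaussian element and a fixed matrix $M$,
$$\mathbb E\big[Z(\phi_i)^\top MZ(\phi_j)\big]=R_i^\top MR_j+\sigma^2\langle\phi_i,\phi_j\rangle\frac{\operatorname{tr}M}NI .$$
This has operator norm at most $(a_ia_j+\sigma^2|\langle\phi_i,\phi_j\rangle|)\|M\|_{\rm op}$. The same bound holds for $\mathbb E[Z(\phi_i)MZ(\phi_j)^\top]$.

Expand $\hat G_\Phi^\top\hat G_\Phi$ over pairs $(i,j)$ and take expectations from the innermost factor outwards. This gives
$$\mathbb E\|\hat G_\Phi w\|^2\le\sum_{i,j}\big(a_ia_j+\sigma^2|\langle\phi_i,\phi_j\rangle|\big)^k\le(\tau_\Phi^2+\sigma^2)^k .$$
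The last step uses Minkowski's inequality and the normalization of a probe. ∎

**Lemma C.2** (Minsker [20, Theorem 3.1]). Let $H_1,\dots,H_L$ be i.i.d. symmetric $N\times N$ matrices with $\|\mathbb EH_1^2\|_{\rm op}\le V$. For $t>0$ and $\theta=t/V$,
$$\mathbb P\Big(\Big\|\frac1{L\theta}\sum_l\chi(\theta H_l)-\mathbb EH_1\Big\|_{\rm op}\ge t\Big)\le2Ne^{-Lt^2/(2V)} .$$

**The invariant.** We show that $\tau_\Phi^k\le\lambda$ for every probe throughout the algorithm. This holds initially by (3).

Suppose it holds at the start of a round. Since $\sigma^2=\zeta^2/k\le\lambda^{2/k}/k$, Lemma C.1 gives $\|\mathbb EH^2\|_{\rm op}\le e\lambda^2$. By Lemma C.2,
$$\|\tilde G_\Phi-G_\Phi\|_{\rm op}\le\frac\lambda{8D}\quad\text{for all }\Phi\in\mathcal P, \tag{4}$$
except with probability $2N|\mathcal P|e^{-L/(128eD^2)}\le N^{-3}/Q$.

Adding a vector cannot increase any $\tau_\Phi$. If instead $\lambda$ is halved, then (4) gives $\|G_\Phi\|_{\rm op}\le\lambda/(2D)$, and (2) gives $\tau_\Phi^k\le\lambda/2$. Thus, with probability at least $1-N^{-3}$, both (4) and the invariant hold in all rounds. We work on this event.

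**The number of added vectors.** Define $M=U^\top\Pi U+d^{-1}I$. Adding $v$ multiplies $\det M$ by $1-q$, where $q=v^\top UM^{-1}U^\top v$.

Let $\Phi$ be the probe that produced $v$, and put $B_i=U^\top A(\phi_i)$. Since $\Pi v=v$,
$$\|R_i^\top v\|^2=\|B_i^\top U^\top v\|^2\le q\,\|B_i^\top MB_i\|_{\rm op}\le q\,(a_i^2+b_i^2/d).$$
Using (4), Hölder's inequality, (3) and $\lambda^{2/k}\ge1/d$, we obtain
$$\frac\lambda{8D}\le v^\top G_\Phi v\le\sum_ia_i^{k-2}\|R_i^\top v\|^2\le q\Big(\lambda+\frac{\lambda^{1-2/k}}d\Big)\le2q\lambda .$$
Hence $q\ge1/(16D)$.

The determinant starts at $(1+1/d)^D$ and is always at least $d^{-D}$. At most $16D^2\log(1+d)\le r$ vectors can therefore be proposed, and the early stop is never used. The algorithm ends with $\tau_\Phi^k\le\lambda<\zeta^k$. Since $\|a^\top\Pi Ab\|_\Phi\le\tau_\Phi$, the theorem follows. ∎

## D Proof of Theorem 4.2

We first record two bounds that are also used for wavelets. Suppose that $\mathcal P$ contains the probe $(1)$ and that all other probe functions have mean zero. Put
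$$\omega=\sup\{\|f\|:f\in\mathcal F,\ \|f\|_\Phi\le\zeta\text{ for all }\Phi\in\mathcal P\}.$$

Let $a$ range over an orthonormal basis of the range of $(I-\hat P)U$, and let $b$ range over the columns of $U$. Then $\|(I-\hat P)A\|^2=\sum_{a,b}\|a^\top Ab\|^2$. By Theorem 4.1, each of these at most $D^2$ functions has mean at most $\zeta$ in absolute value, and its centred part has norm at most $\omega$. The same argument applies to $A^\top$. With probability at least $1-2N^{-3}$, therefore,
$$\|A-PAP\|^2\le\|(I-P)A\|^2+\|A(I-P)\|^2\le2D^2(\zeta^2+\omega^2). \tag{5}$$

Now condition on $\hat V$. Each estimate entering the median $z(\phi)$ is unbiased for $\langle g,\phi\rangle$ and has variance at most $\nu^2\|\phi\|^2/4$. By Chebyshev's and Hoeffding's inequalities,
$$|z(\phi)-\langle g,\phi\rangle|\le\nu\|\phi\| \tag{6}$$
fails with probability at most $e^{-L'/8}$. So (6) holds for all entries and all probe functions with probability at least $1-N^{-3}$.

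**Part 1.** Take $\beta=5km$ and $\varepsilon^2=6km\,\varepsilon_k^2$, where $m$ is computed with $|\mathcal P|=2$. Let $\mathcal P$ consist of $(1)$ and the probe of Lemma 4.1.

Every profile of norm at least $\varepsilon$ has $\|f\|_\Phi^2\ge\beta/(4d)>\zeta^2$. Hence $\omega\le\varepsilon$. Also $\zeta\le\varepsilon$, because $\varepsilon_k^2\ge1/d$. Since $km\le C_Dk^3\log^2N$, part 1 follows from (5). The failure events contribute at most $3N^{-3}\le\varepsilon_k^2$ to the risk, here and below.

**Part 2.** We have $n\le3N^k$, which gives $8L'\le kL$. As $d\le N$,
$$\nu\le\sqrt{kL}/d<\beta/(2d).$$
On the event (6), the true centred profile $f$ is feasible in the second stage. By convexity and symmetry, $h=(\hat f-f)/2$ belongs to $\mathcal F$. It satisfies $|\langle h,\phi_i\rangle|\le\nu\|\phi_i\|$ for all $i$, so the second claim of Lemma 4.1 forces $\|h\|<\varepsilon$.

Summing over the entries of $\hat S$ gives
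$$\|\hat A-A\|^2\le4D^2\varepsilon^2+4r^2(\nu^2+4\varepsilon^2)\le C_Dk^3(\log N)^4\varepsilon_k^2 .\qquad∎$$

## E Proof of Theorem 4.3

**Polynomials of a Poisson process.** Fix $\lambda_0>0$ and write $\Lambda=\rho/2+\sqrt{\lambda_0}\,\xi$. For a statistic $g$ of degree at most $k$, the Mecke formula shows that
$$F(\xi)=\mathbb E_\Lambda g=\sum_j\int h_j\,d\Lambda^{\otimes j}$$
is a polynomial in $\xi$. The Fock space isometry [24, Theorem 1.1], applied to each coordinate of $g$, gives
$$\mathbb E_\Lambda\|g\|^2=\sum_{j=0}^k\frac1{j!}\int\|T_j\|^2\,d\Lambda^{\otimes j},\qquad T_j=\sum_{i\ge j}\frac{i!}{(i-j)!}\int h_i\,d\Lambda^{\otimes(i-j)} .$$
The derivative $\nabla^jF(\xi)$ has kernel $\lambda_0^{j/2}T_j$. Hence, whenever $\Lambda\ge\lambda_0$,
$$\mathbb E_\Lambda\|g\|^2\ge\sum_{j=0}^k\frac{\|\nabla^jF(\xi)\|^2}{j!}, \tag{7}$$
with equality when $\Lambda\equiv\lambda_0$. All tensor norms are Hilbert–Schmidt norms.

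**Overlap moments.** Suppose that $\lambda_0\le\rho/2$ and $\xi_{uv}(t)=\sqrt{\lambda_0}\,x_ux_vf(t)$. Here $x$ is uniform on $\{\pm1\}^N$, and $f$ is independent of $x$ with $\mathbb E\langle f,f'\rangle^k\le(w/d)^k$. We have $\mathbb E\langle x,x'\rangle^{2j}\le(2j-1)!!\,N^j\le j!\,(2N)^j$. It follows that
$$\mathbb E|\langle\xi,\xi'\rangle|^j\le j!\,w^j\qquad(j\le k). \tag{8}$$

**The prior.** Take $\lambda_0=\rho/4$ and $w=1/(32k)$. Choose an admissible distribution in Definition 3.2 with squared radius at least $\varepsilon_k^2/2$. Multiply its profiles by $\sqrt w$ and by an independent random sign. The resulting profiles have a common norm $\varepsilon$ with $\varepsilon^2\ge w\varepsilon_k^2/2$.

The intensity is $\Lambda_{uv}=\frac\rho2+\frac\rho4x_ux_vf$. It satisfies $\Lambda\ge\lambda_0$ and $\Lambda/d\in\mathcal M_D(\mathcal F)$.

**Cumulants.** By (8), $\|\mathbb E\xi^{\otimes j}\|^2\le j!\,w^j$ for $j\le k$. Odd moments vanish, so the bound also holds for $j=k+1$. Let $\kappa_j$ be the $j$th cumulant tensor of $\xi$. The moment–cumulant formula, summed over partitions $\mathcal Q$ of $[j]$, gives
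$$\|\kappa_j\|\le w^{j/2}\sum_{\mathcal Q}|\mathcal Q|!\prod_{B\in\mathcal Q}|B|!=w^{j/2}\,j!\,2^{j-1}\qquad(j\le k+1).$$
Since $\kappa_1=0$,
$$\sum_{j=0}^k\frac{\|\kappa_{j+1}\|^2}{j!}\le\sum_{j=1}^kw^{j+1}4^j(j+1)^2j!\le w\sum_{j\ge1}(16kw)^j=w. \tag{9}$$

**Conclusion.** Every polynomial $F$ of degree at most $k$ satisfies
$$\mathbb E\langle\xi,F(\xi)\rangle=\sum_{j=0}^k\frac1{j!}\big\langle\kappa_{j+1},\mathbb E\nabla^jF(\xi)\big\rangle .$$
To see this, differentiate $\mathbb Ee^{\langle h,\xi\rangle}=\exp\sum_j\langle\kappa_j,h^{\otimes j}\rangle/j!$ in $h$ and compare Taylor coefficients. The calculation is finite-dimensional because $\xi$ takes finitely many values.

By Cauchy–Schwarz, Jensen's inequality, (7) and (9), we get $\mathbb E\langle\xi,g\rangle\le(w\,\mathbb E\|g\|^2)^{1/2}$. Therefore $\mathbb E\|g-\xi\|^2\ge\|\xi\|^2-w$. Here $\|\xi\|^2=Nd\varepsilon^2/4\ge Nw/8\ge2w$.

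Apply this to $g=(d\hat A-\rho/2)/\sqrt{\lambda_0}$. The Bayes risk of $\hat A$ is at least
$$\frac{\lambda_0}{d^2}\cdot\frac{\|\xi\|^2}2=\frac{\varepsilon^2}{32}\ge\frac{\varepsilon_k^2}{2048k}.\qquad∎$$

## F Proof of Theorem 4.4

**Below the boundary.** Rescale an admissible distribution whose radius exceeds $(1-\eta/2)\varepsilon_k$. This gives a prior $\pi$ on profiles of norm $(1-\eta)\varepsilon_k$ with $\mathbb E\langle f,f'\rangle^k\le(w/d)^k$, where $w=\big(\frac{1-\eta}{1-\eta/2}\big)^2<1$.

Use the notation of Appendix E with $\lambda_0=\rho/2$. Let $\varsigma(f)$ be the sign of $\mathbb E_fg-\mathbb E_0g$. By (8), $\|\mathbb E[\varsigma\,\xi^{\otimes j}]\|^2\le j!\,w^j$. Taylor expansion and the equality case of (7) give
$$\mathbb E_{f\sim\pi}|\mathbb E_fg-\mathbb E_0g|=\sum_{j=1}^k\frac{\langle\nabla^jF(0),\mathbb E[\varsigma\,\xi^{\otimes j}]\rangle}{j!}\le\Big(\frac w{1-w}\operatorname{Var}_0g\Big)^{1/2}.$$
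So $g$ does not detect changes of this size.

**Above the boundary.** Take the probe of Lemma 4.1 with $\beta=1+\eta$ and $\varepsilon=(1+\eta)\varepsilon_k$. For an unordered pair $e=\{u,v\}$ of distinct nodes, put $Y_e=\mathbb Y_{uv}+\mathbb Y_{vu}$ and $x_e=x_ux_v$. Define
$$g=\sum_{\mathcal C}\sum_i\prod_{e\in\mathcal C}Y_e(\phi_i),$$
where $\mathcal C$ ranges over the $n_k\ge(N-k)^k/(2k)$ cycles of length $k$ in the complete graph.

Fix $f\in\mathcal F$ with $\|f\|\ge\varepsilon$. Put $c_i=\langle f,\phi_i\rangle$, $a=\|f\|_\Phi$ and $\mu=(N-k)\rho a^2$. By Lemma 4.1, $\mu\ge1+\eta/2$ for large $N$, uniformly in $f$.

The $\phi_i$ have mean zero, and $\prod_{e\in\mathcal C}x_e=1$. Hence
$$\mathbb E_0g=0,\qquad\operatorname{Var}_0g\le n_k\rho^k,\qquad\mathbb E_f[g\mid x]=n_k\rho^ka^k .$$
In particular, $\operatorname{Var}_0g/(\mathbb E_fg)^2\le2k\mu^{-k}\to0$.

For the variance under $\mathbb P_f$, write $Y_e(\phi_i)=\rho x_ec_i+W_e(\phi_i)$. Given $x$, the $W_e$ are independent and centred, with
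$$\mathbb E[W_e(\phi_i)W_e(\phi_j)\mid x]=\rho\big(\langle\phi_i,\phi_j\rangle+x_e\langle\phi_i,f\phi_j\rangle\big).$$
For an edge set $H$, let $h=|H|$ and let $n(H)$ be the number of $k$-cycles containing it. Then
$$g-\mathbb E_fg=\sum_{H\ne\emptyset}n(H)\rho^{k-h}\Big(\prod_{e\in H}x_e\Big)\sum_ic_i^{k-h}\prod_{e\in H}W_e(\phi_i),$$
where $H$ ranges over subsets of $k$-cycles. The terms are uncorrelated, and there are two kinds.

*Full cycles.* The term has second moment
$$\rho^k\sum_{i,j}\big(\langle\phi_i,\phi_j\rangle^k+\langle\phi_i,f\phi_j\rangle^k\big)\le2\rho^k,$$
because pointwise multiplication by $f^{\otimes k}$ is a contraction. Together, these terms contribute at most $4k\mu^{-k}$ to $\operatorname{Var}_fg/(\mathbb E_fg)^2$.

*Unions of paths.* The signs $(x_e)_{e\in H}$ are independent. By Hölder's inequality, the term has second moment
$$n(H)^2\rho^{2k-h}\sum_{i,j}(c_ic_j)^{k-h}\langle\phi_i,\phi_j\rangle^h\le n(H)^2\rho^{2k-h}a^{2(k-h)} .$$
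Fix one cycle $\mathcal C_0$. By symmetry, the total relative contribution is at most
$$\sum_{\emptyset\ne H\subsetneq\mathcal C_0}\frac{n(H)}{n_k}(\rho a^2)^{-h}.$$
Suppose $H$ consists of $j$ paths, so that it has $h+j$ vertices. Choosing the position and direction of each path in a uniformly random cycle gives $n(H)/n_k\le(2k)^j(N-k)^{-h-j}$. At most $k^j$ subsets of $\mathcal C_0$ have prescribed path lengths $h_1,\dots,h_j\ge1$. Summing over the lengths bounds the contribution by
$$\sum_{j\ge1}\Big(\frac{2k^2}{(N-k)(\mu-1)}\Big)^j\longrightarrow0 .\qquad∎$$

## G Proof of Theorem 5.1

**Part 1, upper bound.** The Besov ball has $L^2$ metric entropy $O(\delta^{-1/s})$ at radius $\delta$ [25]. Since $\|S\|\le1$,
$$\|USU^\top-U'S'U'^\top\|\le2\|U-U'\|_{\rm op}+\|S-S'\| .$$
The model therefore contains a $\delta$-net $\mathcal N$ with $\log|\mathcal N|\lesssim N\log(e/\delta)+\delta^{-1/s}$.

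Let $\hat A$ minimize $\|A'\|^2-2\langle A',\mathbb Y/d\rangle$ over $\mathcal N$, and let $A^*$ be a net point nearest to $A$. Then
$$\|\hat A-A\|^2\le\delta^2+2\langle\hat A-A^*,\mathbb Y/d-A\rangle .$$
For fixed $A'$, the Poisson integral $\langle A'-A^*,\mathbb Y/d\rangle$ has variance at most $\|A'-A^*\|^2/(Nd)$ and jumps at most $1/(Nd)$. Put $y=(\log|\mathcal N|+x)/(Nd)$. By Bernstein's inequality and a union bound, the inner product in the last display is at most $\|\hat A-A^*\|\sqrt{2y}+y$ with probability at least $1-e^{-x}$.

The risk is thus $O(\delta^2+\log|\mathcal N|/(Nd))$. Take $\delta^2=\max\{1/d,(Nd)^{-2s/(2s+1)}\}$.

**Part 1, lower bound.** Consider $A=\frac1{2N}+\sum_{i=1}^n\pm G_i$, where the $G_i$ are orthogonal with $\|G_i\|^2=c^2/(Nd)$, and the perturbation is entrywise at most $1/(4N)$. Changing one sign gives Kullback–Leibler divergence at most $16c^2$. Assouad's lemma then gives risk $\Omega(n/(Nd))$. For small $c$, both of the following choices lie in the model.

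- Let $G_i$ equal $c/(N\sqrt d)$ on row $i$ and zero elsewhere. Then $n=N$.
- Let $G_b$ have all entries equal to $c(Nd)^{-1/2}\psi_{jb}/N$, where $n=2^j\asymp(Nd)^{1/(2s+1)}$.

These give the two terms of the lower bound.

**Part 2.** There are $O(d^2)$ probe functions. The running time is therefore polynomial, and $\zeta^2\lesssim\log^2N/d$. We may assume $\zeta\le1$, since the loss is at most one.

For $f\in\mathcal B_p^s$ and $z>0$,
$$\sum_b\min(\theta_{jb}^2,z^2)\le z^{2-\bar p}\|\theta_j\|_{\bar p}^{\bar p}\lesssim z^{2-\bar p}2^{-ju},\qquad u=\bar p\big(s+\tfrac12\big)-1>0. \tag{10}$$
The levels $j\ge J$ have total squared norm $O(d^{-\min(4s,2)})$.

If all probe seminorms of $f$ are at most $\zeta$, then $|\theta_{jb}|\le\zeta$ and $\|\theta_j\|_2^2\le2^{j/2}\zeta^2$ for $j<J$. By (10),
$$\omega^2\lesssim\sum_j\min\big(2^{j/2}\zeta^2,\ \zeta^{2-\bar p}2^{-ju}\big)+d^{-\min(4s,2)}\lesssim\zeta^{2\alpha},$$
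because the two geometric sequences cross at $2^{j(s'+1/4)}=1/\zeta$. By (5), the first stage contributes $O(\zeta^{2\alpha})$.

On the event (6), hard thresholding has squared error at most $9\min(\theta_{jb}^2,\nu^2)$ in each coefficient. By (10), these errors sum to at most a constant times
$$\sum_j\min\big(2^j\nu^2,\ \nu^{2-\bar p}2^{-ju}\big)\lesssim\nu^{4s/(2s+1)} .$$
Also $\nu^2\lesssim\log N/(Nd)\lesssim\log d/d^2$. The second stage thus contributes at most a constant times
$$r^2\big(\nu^2+\nu^{4s/(2s+1)}+d^{-\min(4s,2)}\big)\lesssim d^{-\alpha}.$$
The failure events contribute at most $3N^{-3}$.

**Part 3.** Let $B=2^j$ with $j$ even. Put $w=B$ if $p\ge2$, and $w=\sqrt B$ otherwise. Divide the positions at level $j$ into $w$ equal groups. Independently in each group, choose one position uniformly and give it the coefficient $\pm cB^{-s'}w^{-1/2}$ with a random sign.

The resulting $f$ satisfies
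$$\|\theta_j\|_p=cB^{-(s+1/2-1/p)},\qquad\|f\|_\infty\le cC_\psi,\qquad\|f\|^2=c^2B^{-2s'} .$$
It therefore lies in $\mathcal B_p^s$ for small $c\le1$.

The overlap is $\langle f,f'\rangle=c^2B^{-2s'}w^{-1}\sum_{i=1}^w\xi_i$. The $\xi_i\in\{0,\pm1\}$ are independent and symmetric, with $\mathbb P(\xi_i\ne0)=w/B$.

- If $w=B$, the sum has $L^k$ norm at most $\sqrt{kB}$. Put $k'=\sqrt k$.
- If $w=\sqrt B$, expand the $k$th moment of the sum according to which indices coincide. Each partition of $[k]$ contributes at most one, so the $L^k$ norm is at most $k$. Put $k'=k$.

In both cases, the overlap has $L^k$ norm at most $k'B^{-2s'-1/2}$. Choosing the smallest allowed $B$ with $B^{2s'+1/2}\ge k'd$ gives
$$\varepsilon_k^2\gtrsim(k'd)^{-\alpha}. \tag{11}$$
Part 3 now follows from Theorem 4.3.

**Part 4.** The lower bound follows from (11) and $\varepsilon_k^2\ge1/d$. For the upper bound we use a Welch-type inequality [26].

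Take an admissible distribution at radius $\varepsilon$. Let $g\in\mathbb R^B$, with $B=2^j$, hold the coefficients of $f$ below level $j$. Then $\|g\|^2\ge\varepsilon^2-CB^{-2s}$ and $\|\mathbb Eg^{\otimes k}\|\le\|\mathbb Ef^{\otimes k}\|\le d^{-k/2}$. For a standard Gaussian vector $z\in\mathbb R^B$,
$$(k-1)!!\,\mathbb E\|g\|^k=\langle\mathbb Eg^{\otimes k},\mathbb Ez^{\otimes k}\rangle\le d^{-k/2}\big((k-1)!!\,(B+k)^{k/2}\big)^{1/2}.$$
Since $(k-1)!!\ge(k/e)^{k/2}$, it follows that
$$\varepsilon^2\le CB^{-2s}+\frac{\sqrt{e(1+B/k)}}d .$$
Take $B\asymp(d\sqrt k)^{2/(4s+1)}$. ∎

## H Proof of Theorem 5.2

Suppose such an estimator exists. We turn parity equations into interaction events and use the estimator to detect the planted assignment.

**Parameters.** Choose positive integers $a,b$ with $b/a$ slightly larger than $2\gamma/(4s+1)$, so that
$$b/a<2\gamma,\qquad2sb/a<\gamma\min(1,\alpha+\eta). \tag{12}$$
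Put $q=2a+b$ and $\vartheta=sb$, and take $\mu$ slightly larger than $a(1+\gamma)$. Then $q/2<\mu<q$ and $\mu-2\vartheta<q/2$, so the hypothesis applies.

Let $n_0$ be the largest power of two not exceeding $n/q$. Set $N=n_0^a$, $B=n_0^b$ and $\delta=n^{-\vartheta}\asymp B^{-s}$. By (12),
$$d^{-1}+d^{-\alpha-\eta}=o(\delta^2). \tag{13}$$

**From equations to events.** Fix $q$ disjoint blocks of $n_0$ variables. Keep the equations that have one variable in each block; each is kept with probability bounded away from zero. Read the first $a$ variables as a sender $u$, the next $a$ as a receiver $v$, and the last $b$ as a time cell $l$.

The triple $(u,v,l)$ is uniform on $[N]^2\times[B]$. In the planted case, $\mathbb E[y\mid u,v,l]=\delta\,x'_ux''_vz_l$ for some sign vectors $x',x'',z$.

Partition $[0,1]$ into $B$ equal cells. At a common level $j=\log_2B+O(1)$, each cell $l$ contains the support of a basis wavelet $\psi_l$. Put $h_l=cB^{-1/2}\psi_l$, with $c$ small enough that $|h_l|\le1$. Give each equation a timestamp drawn from the density $B(1+yh_l)$ on its cell.

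Use a $\operatorname{Poisson}(Nd)$ number of equations. Enough are available with probability tending to one, because $Nd=o(n^\mu)$. Splitting the events at random gives two independent Poisson networks $\mathbb Y$ and $\mathbb Y'$. Their intensity is $\rho/2$ in the null case. In the planted case it is
$$\Lambda_{uv}=\tfrac\rho2\big(1+x'_ux''_vf\big),\qquad f=\delta\sum_lz_lh_l .$$
For small $c$ we have $f\in\mathcal B_p^s$, so $A\in\mathcal M_D(\mathcal B_p^s)$. With $A_0\equiv1/(2N)$, we also have $\|A-A_0\|^2=c^2\delta^2/4$.

**The test.** Compute $\hat A$ from $\mathbb Y$ and clip it to $[0,1/N]$. Simulate an independent null network $\mathbb Y_0$, and form
$$T=\langle\hat A-A_0,\ \mathbb Y'-\mathbb Y_0\rangle/d .$$
This requires evaluating $\hat A$ only at the events of $\mathbb Y'$ and $\mathbb Y_0$.

Given $\hat A$, the statistic $T$ has mean $\langle\hat A-A_0,A-A_0\rangle$. Its variance is at most $2/(Nd)\le2/d^2=o(\delta^4)$. In the null case the mean is zero. In the planted case, the assumed risk bound and (13) show that the mean is $(1+o_{\mathbb P}(1))\,c^2\delta^2/4$.

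Comparing $T$ with $c^2\delta^2/8$ therefore distinguishes the two cases in polynomial time with vanishing error. This contradicts the hypothesis. ∎
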